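# Optimal Oracle Complexity of Stochastic Bilevel Optimization under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bilevel optimization with a strongly convex lower level and a nonconvex upper level whose smoothness constant may grow with its gradient. When each sample function is as regular as its mean, Gong, Hao and Liu showed that $\widetilde O(\epsilon^{-3})$ oracle calls suffice to find an $\epsilon$-stationary point, provided that the lower-level gradient noise is sub-Gaussian and has variance $O(\epsilon)$. We remove both restrictions on the noise and determine the complexity of the problem, including its dependence on the lower-level condition number $\kappa$. A single-loop algorithm with one sample per iteration needs $O(\kappa^{13/2}\epsilon^{-3})$ stochastic gradients and Hessian/Jacobian-vector products, with no logarithmic factor. For small $\epsilon$, every randomized algorithm needs $\Omega(\kappa^{13/2}\epsilon^{-3})$ calls, even if the noise is bounded and the oracle returns full sample Hessians. If the lower-level samples need not be convex, the complexity is $\Theta(\kappa^{7}\epsilon^{-3})$. To our knowledge, these sharp rates are new even for smooth upper-level functions.

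## 1 Introduction

Bilevel optimization models learning tasks, such as meta-learning and hyperparameter selection [6], in which one objective is evaluated at the solution of another. The problem is

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$

where $f=\mathbb E_\xi F(\cdot\,;\xi)$ and $g=\mathbb E_\zeta G(\cdot\,;\zeta)$ are available only through samples. We take $g$ strongly convex in $y$, with condition number $\kappa$, and seek a point with $\|\nabla\Phi(x)\|\le\epsilon$.

The losses of recurrent networks have smoothness constants that grow with the gradient norm [7]. For such upper-level functions, the methods of [2, 3] solve (1) with $\widetilde O(\epsilon^{-4})$ oracle calls. Gong, Hao and Liu [1] assumed in addition that every sample is as regular as the mean, and obtained $\widetilde O(\epsilon^{-3})$ with their algorithm AccBO.

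Their theorem requires sub-Gaussian lower-level noise of variance $O(\epsilon)$. At a fixed noise level, reaching this variance by minibatching brings the cost back to $\widetilde O(\epsilon^{-4})$. AccBO is also single-loop only for isotropic quadratic lower-level functions. The small variance and the loop structure are both left as open problems in [1]. Moreover, the $\Omega(\epsilon^{-3})$ bound of [20] does not establish optimality in this model: its samples are smooth only in mean square, and it says nothing about $\kappa$. We therefore ask:

**What is the oracle complexity of (1), in both $\epsilon$ and $\kappa$, at a fixed noise level, and can a single-loop algorithm attain it?**

We answer both parts. Our contributions are the following.

- We give a single-loop algorithm, TrackBO, with batch size one and complexity $O(\kappa^{13/2}\epsilon^{-3})$. It handles general strongly convex lower-level functions and arbitrary bounded variance (Theorem 4.1). This resolves both open problems of [1] under weaker assumptions.
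- We prove an $\Omega(\kappa^{13/2}\epsilon^{-3})$ lower bound for all randomized algorithms (Theorem 4.3). The hard instances satisfy all four standing assumptions of [1], including almost-sure smoothness and strong convexity of the samples.
- We show that convexity of the lower-level samples is worth exactly a factor $\sqrt\kappa$. Without it, the upper and lower bounds both become $\kappa^7\epsilon^{-3}$.

| Result | Upper level | Lower-level gradient noise | Oracle calls |
|---|---|---|---|
| [11–14] | smooth | bounded variance | $\widetilde O(\mathrm{poly}(\kappa)\epsilon^{-3})$ |
| [2, 3] (no sample regularity) | unbounded smooth | sub-Gaussian | $\widetilde O(\mathrm{poly}(\kappa)\epsilon^{-4})$ |
| AccBO [1] | unbounded smooth | sub-Gaussian, variance $O(\epsilon)$ | $\widetilde O(\mathrm{poly}(\kappa)\epsilon^{-3})$ |
| **Theorem 4.1** | unbounded smooth | bounded variance | $O(\kappa^{13/2}\epsilon^{-3})$ |
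| **Theorem 4.3** | smooth | bounded | $\Omega(\kappa^{13/2}\epsilon^{-3})$ |

## 2 Related Work

**Relaxed Smoothness.** The condition originates in [7]. For single-level problems, variance reduction combined with clipping or normalization gives rates of order $\epsilon^{-3}$ [8–10]. The blockwise version for bilevel problems is due to [2] and was studied further in [1, 3, 4]. Of these papers, [1] is the closest to ours.

**Bilevel Optimization.** Non-asymptotic analysis began with [5]. For smooth $f$, variance reduction yields $\widetilde O(\epsilon^{-3})$ [11–13] and $O(\epsilon^{-3})$ [14], without a sharp power of $\kappa$. We update $x$, $y$ and a linear-system variable simultaneously, as in [15]. Using recursive momentum for all three, with the last variable projected onto a ball, follows [13]. Normalizing the upper-level momentum follows [1, 9]. What is new in our upper bound is the choice of parameters and the analysis.

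**Recursive Gradient Estimators under Drift.** Our estimator is STORM [16]. The contraction of recursive estimators on strongly convex problems was observed for SARAH [17], and [18] uses such estimators for the inner problem of minimax optimization. Tracking a moving minimizer is analyzed for SGD in [19] and for Nesterov's method in [1]. Lemma 4.5 is a counterpart for projected recursive momentum.

**Lower Bounds.** Our soft projection and smooth gates descend from [20, 21]. Hiding directions in weakly biased signs was used by Peng, Tang and Jia [22] for individually smooth finite sums; they also credit concurrent work of Jin on bounded noise. For bilevel problems without sample smoothness, [23] proves $\Omega(\kappa^4\epsilon^{-4})$ with Hessian-vector products. With first-order oracles, [24] proves $\Omega(\kappa^8\epsilon^{-6})$ and [25] reports $\widetilde\Theta(\kappa^{11}\epsilon^{-6})$; see [26] for a single-loop upper bound. These results concern other oracle models. Our construction shares three devices with this line of work, in particular with [25]: a lower-level copy of $x$ magnified by $\kappa$, compensating terms that make $y^*$ explicit, and selectors with disjoint supports.

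## 3 Problem Setup and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $z=(x,y)$. The hypergradient is [5]

$$\nabla\Phi(x)=\nabla_xf(x,y^*(x))-\nabla^2_{xy}g(x,y^*(x))\,v^*(x,y^*(x)),\qquad v^*(z):=[\nabla^2_{yy}g(z)]^{-1}\nabla_yf(z).$$

We are given a starting point $(x_0,y_0)$ and positive bounds $\Delta\ge\Phi(x_0)-\inf\Phi$ and $B_0\ge\|\nabla_yg(x_0,y_0)\|$.

**Assumption 3.1** (Relaxed smoothness [2]). There are $L_{x,0},L_{x,1},L_{y,0},L_{y,1}>0$ such that, whenever $\|z-z'\|\le r_0:=(2L_{x,1}^2+2L_{y,1}^2)^{-1/2}$,

$$\begin{aligned}\|\nabla_xf(z)-\nabla_xf(z')\|&\le(L_{x,0}+L_{x,1}\|\nabla_xf(z)\|)\|z-z'\|,\\ \|\nabla_yf(z)-\nabla_yf(z')\|&\le(L_{y,0}+L_{y,1}\|\nabla_yf(z)\|)\|z-z'\|.\end{aligned}$$

**Assumption 3.2.** (i) $f$ is $C^1$ and satisfies Assumption 3.1. (ii) $\|\nabla_yf\|\le l_{f,0}$ everywhere. (iii) $g(x,\cdot)$ is $\mu$-strongly convex for each $x$. (iv) $\nabla g$ is $l_{g,1}$-Lipschitz. (v) $g$ is $C^2$, and $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $l_{g,2}$-Lipschitz.

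**Assumption 3.3.** At every point the sample derivatives are unbiased. Their mean-square errors are at most $\sigma_{f,1}^2$ for $\nabla_xF$ and $\nabla_yF$, at most $\sigma_{g,1}^2$ for $\nabla_yG$, and at most $\sigma_{g,2}^2$ for $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$.

**Assumption 3.4.** Almost surely, $F(\cdot\,;\xi)$ and $G(\cdot\,;\zeta)$ satisfy parts (i), (ii), (iv) and (v) of Assumption 3.2.

**Assumption 3.5** (Convex samples). Almost surely, $G(x,\cdot\,;\zeta)$ is convex for each $x$.

**Remark:** The standing assumptions of [1] are Assumptions 3.1–3.5 with two strengthenings. The samples $G(x,\cdot\,;\zeta)$ are $\mu$-strongly convex, and

$$\Pr\big(\|\nabla_yG(z;\zeta)-\nabla_yg(z)\|\ge r\big)\le2\exp(-2r^2/\sigma_{g,1}^2)\quad\text{for all }r>0.\tag{2}$$

Integrating (2) gives our variance bound. The main theorem of [1] further requires $\sigma_{g,1}=O(\sqrt\epsilon)$.

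Put $\kappa=l_{g,1}/\mu$. Set $\hat\kappa=\kappa$ if Assumption 3.5 is in force, and $\hat\kappa=\kappa^2$ otherwise. We use the constants

$$V=\frac{l_{f,0}}\mu,\quad L_y=L_{y,0}+L_{y,1}l_{f,0},\quad L_v=L_y+l_{g,2}V,\quad \bar L=\kappa^2L_v,\quad\bar\sigma=\sigma_{f,1}+\sigma_{g,2}V,$$

$$L_*=L_{x,0}+L_{x,1}(l_{g,1}V+32\bar\sigma)+40\bar L,\qquad \Gamma=\sqrt{\hat\kappa}\,\frac{\bar L^2\sigma_{g,1}}{l_{g,1}}+\big(\sqrt{\hat\kappa}\,\kappa\bar L+L_*\big)\bar\sigma .$$

When a bound is written in terms of $\kappa$ and $\epsilon$ alone, all problem constants except $\mu$ are fixed positive numbers and $\epsilon\le1$. Then $\bar L,L_*=\Theta(\kappa^3)$, $\bar\sigma=\Theta(\kappa)$ and $\Gamma=\Theta(\sqrt{\hat\kappa}\,\kappa^6)$.

## 4 Algorithm and Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** In [1–3], the hypergradient bias is bounded by an expression containing the product $\|\nabla\Phi(x)\|\,\|y-y^*(x)\|$. The two factors are dependent, so those papers control the lower-level error with high probability. This is why [1] avoids variance reduction at the lower level. We show that under Assumption 3.2 the product can be removed (Lemma 4.6), so second moments suffice.

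A second difficulty is that $y_t$ must move slowly as well as stay accurate, because its increments add variance to the other estimators. The sharp power of $\kappa$ requires both bounds to be tight at once.

For the lower bound, the usual oracle reveals information through rare, large gradients. This violates Assumption 3.4. The noise must instead be bounded and must preserve the strong convexity of every sample.

**Algorithm Design.** Let $\mathcal V=\{v\in\mathbb R^{d_y}:\|v\|\le V\}$. For $p=(x,y,v)$ and a sample $\pi=(\xi,\zeta)$, define

$$\begin{aligned}D^y(p;\pi)&=\nabla_yG(x,y;\zeta),\\ D^v(p;\pi)&=\nabla^2_{yy}G(x,y;\zeta)\,v-\nabla_yF(x,y;\xi),\\ D^x(p;\pi)&=\nabla_xF(x,y;\xi)-\nabla^2_{xy}G(x,y;\zeta)\,v.\end{aligned}$$

We drop $\pi$ to denote the means. Each direction is estimated by recursive momentum. The variables $y$ and $v$ use a step size that does not depend on $\epsilon$. The warm start is the same loop with $x$ held fixed.

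> **Algorithm 1 (TrackBO).**
>
> Set $p_0=(x_0,y_0,0)$. Draw $\pi_0$ and set $m_0^\bullet=D^\bullet(p_0;\pi_0)$ for $\bullet\in\{x,y,v\}$.
>
> For $t=0,\dots,T_0+T-1$:
>
> 1. Set $\eta_t=0$ if $t<T_0$, and $\eta_t=\eta$ otherwise.
> 2. Set $x_{t+1}=x_t-\eta_t\,m^x_t/\|m_t^x\|$, with $0/0=0$.
> 3. Set $y_{t+1}=y_t-\alpha m_t^y$ and $v_{t+1}=\Pi_{\mathcal V}(v_t-\alpha m_t^v)$.
> 4. Draw a fresh sample $\pi_{t+1}$. For $\bullet\in\{x,y,v\}$, set $m^\bullet_{t+1}=D^\bullet(p_{t+1};\pi_{t+1})+(1-\beta_\bullet)\big(m_t^\bullet-D^\bullet(p_t;\pi_{t+1})\big)$.
>
> Return $\hat x=x_t$, with $t$ uniform on $\mathcal T=\{T_0,\dots,T_0+T-1\}$.

Here $\Pi$ is Euclidean projection. An iteration uses ten stochastic gradients or Hessian/Jacobian-vector products.

### 4.2 Main Results

**Theorem 4.1** (Upper bound). *Suppose Assumptions 3.1–3.4 hold, and let $\epsilon>0$. Set*

$$\alpha=\frac1{4\hat\kappa\mu},\qquad\eta=\min\Big\{\frac{\epsilon^2}{2^{20}\Gamma},\ \frac{\epsilon}{2^{14}(\hat\kappa\bar L+L_*)},\ \frac1{32(L_{x,1}+L_{y,1})}\Big\},$$

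$$\frac1{\beta_y}=32\hat\kappa+\frac{\sigma_{g,1}}{\sqrt{\hat\kappa}\,l_{g,1}\eta},\qquad\frac1{\beta_v}=32\hat\kappa+\frac{\bar\sigma}{6\sqrt{\hat\kappa}\,\kappa L_v\eta},\qquad\frac1{\beta_x}=1+\frac{\bar\sigma}{L_*\eta},$$

$$\omega_0=1+\frac{B_0^2+2\sigma_{g,1}^2}{l_{g,1}^2\eta^2}+\frac{l_{f,0}^2+2\bar\sigma^2}{L_v^2\eta^2},\qquad T_0=\Big\lceil\frac{2\ln\omega_0}{\beta_{\min}}\Big\rceil,\qquad T=\Big\lceil\frac{4\Delta}{\eta\epsilon}\Big\rceil,$$

*where $\beta_{\min}=\min\{\beta_x,\beta_y,\beta_v\}$. Then Algorithm 1 satisfies*

$$\mathbb E\|\nabla\Phi(\hat x)\|=\frac1T\sum_{t\in\mathcal T}\mathbb E\|\nabla\Phi(x_t)\|\le\epsilon .$$

*It makes at most $10(T_0+T)+5$ oracle calls. This is $O(\kappa^{13/2}\epsilon^{-3})$ under Assumption 3.5 and $O(\kappa^7\epsilon^{-3})$ without it.*

**Remark:** The leading term is $O(\Delta\Gamma\epsilon^{-3})$ with a universal constant. The theorem also improves on [1] in the small-noise regime treated there. With its parameter $\tilde\sigma_{g,1}$ held fixed, [1, Theorem E.2] prescribes $\widetilde\Theta(\kappa^9\epsilon^{-3})$ iterations at noise level $\sigma_{g,1}=\widetilde\Theta(\sqrt\epsilon/\kappa^2)$. At that level our $\Gamma$ is $O(\kappa^{11/2})$.

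The guarantee in [1] is a high-probability statement over the lower-level samples and an expectation over the rest. Post-selection in the manner of [27] gives high probability over all the randomness, still without a tail assumption.

**Corollary 4.2.** *Under Assumptions 3.1–3.4, for any $\delta\in(0,1)$, a point with $\|\nabla\Phi(x)\|\le3\epsilon$ can be found with probability at least $1-\delta$ using*

$$O\Big(\sqrt{\hat\kappa}\,\kappa^6\epsilon^{-3}\log\tfrac2\delta+\kappa^6\epsilon^{-2}\log\tfrac{2\kappa}\epsilon\,\log^2\tfrac2\delta\Big)$$

*oracle calls.*

The lower bound allows a stronger oracle than Algorithm 1 uses. Let $(\xi_n,\zeta_n)_{n\ge1}$ be i.i.d. samples. A *query* is any triple $(x,y,n)$. Its answer consists of the values, gradients and full Hessians of $F(\cdot\,;\xi_n)$ and $G(\cdot\,;\zeta_n)$ at $(x,y)$. An algorithm chooses its queries and its output as measurable functions of earlier answers and a random seed. It may reuse samples freely.

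**Theorem 4.3** (Lower bound). *There is a universal $c>0$ with the following property. Fix positive values of $\Delta$, $B_0$ and the constants in Assumptions 3.1–3.3, such that*

$$\ell:=\min\{l_{g,1},\ \sigma_{g,2},\ \sqrt{l_{g,2}\sigma_{g,1}}\}\ge8\mu .$$

*For all sufficiently small $\epsilon$, put*

$$Q_0=c\,\frac{\Delta\,\sigma_{g,1}\,l_{f,0}^2\,l_{g,2}^2}{l_{g,1}^3}\cdot\frac{\kappa^6}{\epsilon^3}.$$

*(i) For every algorithm making at most $Q_0\sqrt{\ell/\mu}$ queries, there is an instance on which its output satisfies $\Pr(\|\nabla\Phi(\hat x)\|>\epsilon)\ge3/4$. The instance satisfies Assumptions 3.1–3.5 and (2), every lower-level sample is $\mu$-strongly convex, and $F=f$ is $L_{x,0}$-smooth.*

*(ii) The same holds with $Q_0\,\ell/\mu$ queries if the lower-level samples are not required to be convex.*

**Remark:** Applying Theorem 4.3 at accuracy $2\epsilon$ rules out $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$. For small $\epsilon$, the minimax complexity is therefore $\Theta(\kappa^{13/2}\epsilon^{-3})$ under the standing assumptions of [1], and $\Theta(\kappa^7\epsilon^{-3})$ under Assumptions 3.1–3.4. When $\ell\asymp l_{g,1}$ and $L_y\lesssim l_{g,2}V$, the lower bound matches the first term of $\Delta\Gamma\epsilon^{-3}$ in every parameter.

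### 4.3 Proof Sketch

We first state a tracking lemma for drifting strongly convex problems. We then apply it twice, to $y$ and to $v$, and finally describe the hard instance. Complete proofs are in Appendices A–F. Let $\mathcal F_t=\sigma(\pi_0,\dots,\pi_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Note that $p_{t+1}$ is $\mathcal F_t$-measurable.

#### 4.3.1 Recursive Momentum under Distributional Drift

Consider sample losses $\phi_t(w;\pi)$ with means $\phi_t(w)$. The loss $\phi_0$ is fixed in advance, and the choice of $\phi_{t+1}$ is $\mathcal F_t$-measurable. Let $\mathcal W$ be closed and convex. From a fixed $w_0\in\mathcal W$ and $m_0=\nabla\phi_0(w_0;\pi_0)$, iterate

$$\begin{aligned}w_{t+1}&=\Pi_{\mathcal W}(w_t-\alpha m_t),\\ m_{t+1}&=\nabla\phi_{t+1}(w_{t+1};\pi_{t+1})+(1-\beta)\big(m_t-\nabla\phi_t(w_t;\pi_{t+1})\big).\end{aligned}\tag{3}$$

**Assumption 4.4.** There are $\sigma\ge0$, $\nu>0$ and deterministic numbers $\omega_t\ge1$ such that the following hold for all $t$ and all $w,w'\in\mathcal W$.

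(a) $\phi_t$ is $\mu$-strongly convex and $\hat\kappa\mu$-smooth, and its unconstrained minimizer $w_t^*$ lies in $\mathcal W$. The gradient $\nabla\phi_t(w;\pi)$ is unbiased with variance at most $\sigma^2$.

(b) $\mathbb E_\pi\|\nabla\phi_t(w;\pi)-\nabla\phi_t(w';\pi)\|^2\le\hat\kappa\mu\,\langle\nabla\phi_t(w)-\nabla\phi_t(w'),w-w'\rangle$.

(c) $\|\nabla\phi_{t+1}(w;\pi)-\nabla\phi_t(w;\pi)\|\le\nu_t$ almost surely, where $\nu_t$ is $\mathcal F_t$-measurable and $\mathbb E\nu_t^2\le\nu^2\omega_t$.

**Lemma 4.5** (Tracking). *Suppose Assumption 4.4 holds. Let $\alpha=1/(4\hat\kappa\mu)$ and $1/\beta=32\hat\kappa+\sigma/(\sqrt{\hat\kappa}\,\nu)$. Suppose also that $\omega_{t+1}\ge(1-\beta/2)\omega_t$ for all $t$, and that $\nu^2\omega_0\ge\|\nabla\phi_0(w_0)\|^2+2\sigma^2$. Then the iterates (3) satisfy, for all $t\ge0$,*

$$\mathbb E\|w_t-w_t^*\|^2\le\frac{128}{\mu^2}\big(\sqrt{\hat\kappa}\,\sigma\nu+32\hat\kappa^2\nu^2\big)\omega_t,\qquad\mathbb E\|w_{t+1}-w_t\|^2\le\frac{32\nu^2}{\mu^2}\,\omega_t .$$

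**Remark:** The minimizer itself can move by $\nu/\mu$ per step. Once $\omega_t=1$, the iterates move at most a constant factor faster, whatever the noise level. No averaging step is needed. The second bound also has the form of hypothesis (c), so one tracker can supply the drift of another.

#### 4.3.2 Application to Bilevel Optimization

We now work under the hypotheses and parameters of Theorem 4.1. Put $z_t=(x_t,y_t)$, $h_t=D^x(p_t)$ and

$$\omega_t=\max\{1,\ \omega_0(1-\beta_{\min}/2)^t\}.$$

Then $\omega_{t+1}\ge(1-\beta_{\min}/2)\omega_t$ for all $t$, and $\omega_t=1$ for $t\ge T_0$.

**Lemma 4.6** (Mixed smoothness). *The map $\nabla_yf$ is globally $L_y$-Lipschitz, and*

$$\|\nabla_xf(x,y)-\nabla_xf(x,y')\|\le L_y\|y-y'\|\quad\text{for all }x,y,y'.$$

*Both statements hold almost surely for $F(\cdot\,;\xi)$.*

**Remark:** This is the symmetry of mixed derivatives, in a form that needs only $f\in C^1$. Smoothness can be unbounded in the $xx$ block alone, so an error in $y$ is never multiplied by $\|\nabla\Phi(x)\|$.

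**Lemma 4.7** (Movement and bias). *For all $t\ge0$,*

$$\mathbb E\big(L_v\|z_{t+1}-z_t\|+l_{g,1}\|v_{t+1}-v_t\|\big)^2\le(40\bar L\eta)^2\omega_t,\qquad\mathbb E\|h_t-\nabla\Phi(x_t)\|^2\le\Big(\frac\epsilon{16}\Big)^2\omega_t .$$

**Lemma 4.8** (Hypergradient error). *We have $\mathbb E\|m^x_{T_0}-\nabla\Phi(x_0)\|\le\epsilon/8$, and*

$$\frac1T\sum_{t\in\mathcal T}\mathbb E\|m_t^x-\nabla\Phi(x_t)\|\le\frac{17\epsilon}{128}+\frac1{8T}\sum_{t\in\mathcal T}\mathbb E\|\nabla\Phi(x_t)\| .$$

**Remark:** The last term comes from the unbounded $xx$ block. It is absorbed by the decrease of the normalized step, which gives Theorem 4.1.

#### 4.3.3 The Hard Instance

We describe the construction with all constants except $\mu$ of order one. The instance contains $N$ random unit vectors, called keys. Every $\epsilon$-stationary point must be correlated with all of them.

A lower-level sample is a Huber regression loss whose label is a slightly biased sign. A gate selects the one key on which this bias depends. The key changes $\nabla_yg$ by only $\epsilon/\kappa^3$, so learning it takes about $\kappa^6\epsilon^{-2}$ queries. Three blocks of $y$ each amplify this signal by $\kappa$, which produces a hypergradient of size $\epsilon$.

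The number of keys is limited by how quickly the gate can switch. Convex samples allow a switch over a distance $\kappa^{-1/2}$ in $x$, and nonconvex samples allow $\kappa^{-1}$. Each switch uses up $\epsilon$ times that distance from the initial gap. Hence $N$ is of order $\sqrt\kappa/\epsilon$ or $\kappa/\epsilon$, respectively. Appendix F gives the construction and the proof.

## 5 Conclusion

Under the standing assumptions of [1], stochastic bilevel optimization has oracle complexity $\Theta(\kappa^{13/2}\epsilon^{-3})$. A single-loop algorithm with batch size one attains this rate under bounded variance alone. Since the hard instances have smooth $f$, unbounded smoothness does not change the order of the complexity. Dropping convexity of the samples increases it by a factor $\sqrt\kappa$.

**Limitations.** The lower bound concerns high accuracy: with the other constants fixed, its proof applies for $\epsilon\le c'\kappa^{-7/2}$ with a constant $c'>0$. We do not claim that the lower-order terms of Theorem 4.1 are optimal, and they can dominate when $\sigma_{g,1}$ is very small. Like [1], we assume that $\nabla_yf$ is bounded everywhere and that the problem constants are known. We report no experiments.

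## A Technical Lemmas

**Lemma A.1.** *Let $\gamma\in(0,1]$ and $b\ge0$. Suppose that $r_{t+1}\le(1-\gamma)r_t+b\omega_t$ and $\omega_{t+1}\ge(1-\gamma/2)\omega_t$ for all $t$. If $r_0\le2b\omega_0/\gamma$, then $r_t\le2b\omega_t/\gamma$ for all $t$.*

*Proof.* By induction, $r_{t+1}\le(2b/\gamma)(1-\gamma+\gamma/2)\omega_t\le(2b/\gamma)\omega_{t+1}$. ∎

**Lemma A.2.** *If $\phi$ is convex and $L$-smooth, then*

$$\|\nabla\phi(w)-\nabla\phi(w')\|^2\le L\langle\nabla\phi(w)-\nabla\phi(w'),w-w'\rangle .$$

*If $\phi$ is also $\mu$-strongly convex and $0<\alpha\le1/L$, then $w\mapsto w-\alpha\nabla\phi(w)$ is $(1-\alpha\mu)$-Lipschitz.*

*Proof.* The first statement is part of [28, Theorem 2.1.5]. The map in the second is the gradient of $\frac12\|w\|^2-\alpha\phi(w)$, which is convex and $(1-\alpha\mu)$-smooth by the same theorem. ∎

## B Auxiliary Lemmas for Bilevel Optimization

*Proof of Lemma 4.6.* Assumptions 3.1 and 3.2(ii) give $\|\nabla_yf(z)-\nabla_yf(z')\|\le L_y\|z-z'\|$ when $\|z-z'\|\le r_0$. Subdividing a segment extends this to all $z,z'$. Consequently, for fixed $y,y'$, the function

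$$x\mapsto f(x,y)-f(x,y')=\int_0^1\langle\nabla_yf(x,y'+s(y-y')),\,y-y'\rangle\,ds$$

is $L_y\|y-y'\|$-Lipschitz. Its gradient is $\nabla_xf(x,y)-\nabla_xf(x,y')$, which proves the claim. By Assumption 3.4, the same argument applies to $F(\cdot\,;\xi)$. ∎

**Lemma B.1.** *Let $p=(z,v)$ and $p'=(z',v')$, with $v,v'\in\mathcal V$.*

*(i) Almost surely, $D^v(z,v;\pi)$ is $L_v$-Lipschitz in $z$. Moreover, if $\|x-x'\|\le r_0$, then*

$$\begin{aligned}\|D^x(p';\pi)-D^x(p;\pi)\|\le{}&\big(L_{x,0}+L_{x,1}l_{g,1}V+L_{x,1}\|D^x(p;\pi)\|\big)\|x-x'\|\\&+L_v\|z-z'\|+l_{g,1}\|v-v'\|.\end{aligned}\tag{4}$$

*Both statements also hold for the means.*

*(ii) The map $y^*$ is $\kappa$-Lipschitz. The map $v^*$ takes values in $\mathcal V$ and is $(L_v/\mu)$-Lipschitz.*

*(iii) $\|D^x(p)-\nabla\Phi(x)\|\le2\kappa L_v\|y-y^*(x)\|+l_{g,1}\|v-v^*(z)\|$.*

*(iv) If $\|x-x'\|\le r_0$, then $\|\nabla\Phi(x')-\nabla\Phi(x)\|\le(L_*+L_{x,1}\|\nabla\Phi(x)\|)\|x-x'\|$.*

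*Proof.* (i) The Lipschitz constant of $D^v$ in $z$ is at most $l_{g,2}V+L_y=L_v$. For (4), change $x$ using relaxed smoothness, and then change $y$ using Lemma 4.6:

$$\|\nabla_xF(z';\xi)-\nabla_xF(z;\xi)\|\le(L_{x,0}+L_{x,1}\|\nabla_xF(z;\xi)\|)\|x-x'\|+L_y\|y-y'\|.$$

Here $\|\nabla_xF(z;\xi)\|\le\|D^x(p;\pi)\|+l_{g,1}V$. The term $\nabla_{xy}^2G\,v$ changes by at most $l_{g,2}V\|z-z'\|+l_{g,1}\|v-v'\|$. Adding these bounds proves (4). The proof for the means is identical.

(ii) Strong convexity gives $\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yg(x',y^*(x))\|\le l_{g,1}\|x-x'\|$. It also gives $\|v^*(z)\|\le V$. Since $D^v(z,v^*(z))=0$, part (i) yields

$$\mu\|v^*(z)-v^*(z')\|\le\|D^v(z',v^*(z))\|\le L_v\|z-z'\|.$$

(iii) Put $p^*(x)=(x,y^*(x),v^*(x,y^*(x)))$, so that $\nabla\Phi(x)=D^x(p^*(x))$. Apply (4) to $p$ and $p^*(x)$, which have the same $x$. By (ii), the result is at most $(1+\kappa)L_v\|y-y^*(x)\|+l_{g,1}\|v-v^*(z)\|$.

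(iv) Apply (4) to $p^*(x)$ and $p^*(x')$. By (ii), its last two terms total at most $(1+\kappa)L_v\sqrt{1+\kappa^2}\,\|x-x'\|\le3\bar L\|x-x'\|$. ∎

## C Proofs of Results in Section 4.3.1

*Proof of Lemma 4.5.* Define the $\mathcal F_t$-measurable vectors

$$s_t=(w_t-w_{t+1})/\alpha,\qquad e_t=m_t-\nabla\phi_t(w_t).$$

With $\pi=\pi_{t+1}$, put

$$\begin{aligned}a&=\nabla\phi_t(w_t;\pi)-\nabla\phi_t(w_{t+1};\pi),\\ b&=\nabla\phi_{t+1}(w_{t+1};\pi)-\nabla\phi_t(w_{t+1};\pi),\\ n&=\nabla\phi_t(w_t;\pi)-\nabla\phi_t(w_t),\end{aligned}$$

and $X=b-a+\beta n$. The update (3) gives

$$m_{t+1}-m_t=X-\beta e_t,\qquad e_{t+1}=(1-\beta)e_t+X-\mathbb E_tX.\tag{5}$$

Let $I_t=\langle\mathbb E_ta,s_t\rangle$. By Assumption 4.4 and the choice of $\alpha$,

$$I_t\ge\frac{\|s_t\|^2}{4\hat\kappa},\qquad\mathbb E_t\|a\|^2\le\frac{I_t}4,\qquad\|b\|\le\nu_t,\qquad\mathbb E_tn=0,\qquad\mathbb E_t\|n\|^2\le\sigma^2 .$$

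The choice of $\beta$ gives $\beta\le1/(32\hat\kappa)$ and $\beta^2\sigma^2\le\hat\kappa\nu^2$.

**Bounding $s_{t+1}$.** Projection is nonexpansive, so $\|s_{t+1}\|\le\|s_t+m_{t+1}-m_t\|$. Expanding the square and using (5),

$$\mathbb E_t\|s_{t+1}\|^2\le\|s_t\|^2-2I_t+2\|s_t\|(\nu_t+\beta\|e_t\|)+\tfrac12I_t+4\nu_t^2+4\beta^2(\sigma^2+\|e_t\|^2).$$

By Young's inequality, the third term is at most

$$\frac{\|s_t\|^2}{8\hat\kappa}+8\hat\kappa(\nu_t+\beta\|e_t\|)^2\le\tfrac12I_t+16\hat\kappa(\nu_t^2+\beta^2\|e_t\|^2).$$

Therefore

$$\mathbb E_t\|s_{t+1}\|^2\le\|s_t\|^2-I_t+20\hat\kappa(\nu_t^2+\beta^2\|e_t\|^2)+4\beta^2\sigma^2.\tag{6}$$

**Bounding $e_{t+1}$.** The conditional variance of $X$ is at most its second moment. Hence (5) gives

$$\mathbb E_t\|e_{t+1}\|^2\le(1-\beta)^2\|e_t\|^2+\tfrac12I_t+4\nu_t^2+4\beta^2\sigma^2.\tag{7}$$

**The potential.** Let $\Psi_t=\|s_t\|^2+\|e_t\|^2$. Add (6) and (7), and use $I_t/2\ge\beta\|s_t\|^2$ and $(1-\beta)^2+20\hat\kappa\beta^2\le1-\beta$. This yields

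$$\mathbb E\Psi_{t+1}\le(1-\beta)\mathbb E\Psi_t+24\hat\kappa\,\mathbb E\nu_t^2+8\beta^2\sigma^2\le(1-\beta)\mathbb E\Psi_t+32\hat\kappa\nu^2\omega_t .$$

Since $\|s_0\|\le\|m_0\|$, we have $\mathbb E\Psi_0\le\|\nabla\phi_0(w_0)\|^2+2\sigma^2\le\nu^2\omega_0$. Lemma A.1 gives

$$\mathbb E\Psi_t\le\frac{64\hat\kappa\nu^2}\beta\,\omega_t=64\big(\sqrt{\hat\kappa}\,\sigma\nu+32\hat\kappa^2\nu^2\big)\omega_t.\tag{8}$$

**Tracking error.** By Lemma A.2, the map $P(w)=\Pi_{\mathcal W}(w-\alpha\nabla\phi_t(w))$ is $(1-\alpha\mu)$-Lipschitz. It fixes $w_t^*$. Thus

$$\alpha\mu\|w_t-w_t^*\|\le\|w_t-P(w_t)\|\le\|w_t-w_{t+1}\|+\|w_{t+1}-P(w_t)\|\le\alpha(\|s_t\|+\|e_t\|).$$

So $\|w_t-w_t^*\|^2\le2\Psi_t/\mu^2$, and (8) proves the first claim.

**Movement.** Substituting (8) into (6),

$$\begin{aligned}\mathbb E\|s_{t+1}\|^2&\le\Big(1-\frac1{4\hat\kappa}\Big)\mathbb E\|s_t\|^2+(24+1280\hat\kappa\beta)\hat\kappa\nu^2\omega_t\\&\le\Big(1-\frac1{4\hat\kappa}\Big)\mathbb E\|s_t\|^2+64\hat\kappa\nu^2\omega_t .\end{aligned}$$

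Lemma A.1 with $\gamma=1/(4\hat\kappa)\ge\beta$ gives $\mathbb E\|s_t\|^2\le512\hat\kappa^2\nu^2\omega_t$. Multiplying by $\alpha^2$ proves the second claim. ∎

## D Proofs of Results in Section 4.3.2

Lemma 4.6 was proved in Appendix B.

### D.1 Proof of Lemma 4.7

We apply Lemma 4.5 twice. In both applications the sample losses are $l_{g,1}$-smooth and their means are $\mu$-strongly convex. Under Assumption 3.5 the sample losses are convex, so Lemma A.2 gives Assumption 4.4(b) with $\hat\kappa=\kappa$. Otherwise (b) holds with $\hat\kappa=\kappa^2$, because

$$l_{g,1}^2\|w-w'\|^2\le\kappa^2\mu\,\langle\nabla\phi_t(w)-\nabla\phi_t(w'),w-w'\rangle .$$

**The variable $y$.** Take $\phi_t(w;\pi)=G(x_t,w;\zeta)$, $\mathcal W=\mathbb R^{d_y}$, $\sigma=\sigma_{g,1}$ and $\nu_t=\nu=l_{g,1}\eta$. Then $\beta=\beta_y$, and the initial condition holds by the definition of $\omega_0$. We obtain

$$\mathbb E\|y_t-y^*(x_t)\|^2\le128\kappa^2\Big(\frac{\sqrt{\hat\kappa}\,\sigma_{g,1}\eta}{l_{g,1}}+32\hat\kappa^2\eta^2\Big)\omega_t\tag{9}$$

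and $\mathbb E\|z_{t+1}-z_t\|^2\le\eta^2+32\kappa^2\eta^2\omega_t\le(6\kappa\eta)^2\omega_t$.

**The variable $v$.** Take

$$\phi_t(w;\pi)=\tfrac12\langle w,\nabla_{yy}^2G(z_t;\zeta)w\rangle-\langle\nabla_yF(z_t;\xi),w\rangle,$$

with $\mathcal W=\mathcal V$ and $\sigma=\bar\sigma$. The minimizer of the mean is $v^*(z_t)\in\mathcal V$. By Lemma B.1(i), hypothesis (c) holds with $\nu_t=L_v\|z_{t+1}-z_t\|$ and $\nu=6\kappa L_v\eta$. Then $\beta=\beta_v$. The initial condition holds because $\|\nabla\phi_0(0)\|\le l_{f,0}$. We obtain

$$l_{g,1}^2\,\mathbb E\|v_t-v^*(z_t)\|^2\le128\big(6\sqrt{\hat\kappa}\,\kappa\bar L\bar\sigma\eta+1152\hat\kappa^2\bar L^2\eta^2\big)\omega_t\tag{10}$$

and $l_{g,1}^2\,\mathbb E\|v_{t+1}-v_t\|^2\le1152\bar L^2\eta^2\omega_t\le(34\bar L\eta)^2\omega_t$.

**Final bounds.** Since $6\kappa L_v\le6\bar L$, Minkowski's inequality gives the first claim. For the second, Lemma B.1(iii) together with (9) and (10) gives

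$$\begin{aligned}\mathbb E\|h_t-\nabla\Phi(x_t)\|^2&\le8\kappa^2L_v^2\,\mathbb E\|y_t-y^*(x_t)\|^2+2l_{g,1}^2\,\mathbb E\|v_t-v^*(z_t)\|^2\\&\le\big(2^{11}\Gamma\eta+2^{19}\hat\kappa^2\bar L^2\eta^2\big)\omega_t\le2^{-8}\epsilon^2\omega_t .\end{aligned}$$

The last step uses the choice of $\eta$. ∎

### D.2 Proof of Lemma 4.8

Let $e_t=m_t^x-h_t$ and $n_t=D^x(p_t;\pi_{t+1})-h_t$, so that $\mathbb E_t\|n_t\|^2\le\bar\sigma^2$. As in (5),

$$e_{t+1}=(1-\beta_x)e_t+X_t-\mathbb E_tX_t,\qquad X_t=D^x(p_{t+1};\pi_{t+1})-D^x(p_t;\pi_{t+1})+\beta_xn_t .$$

Since $\eta\le r_0$, inequality (4) gives $\|X_t\|\le Y_t+L_{x,1}\eta_t\|h_t\|$, where

$$Y_t=\big(L_{x,0}+L_{x,1}(l_{g,1}V+\|n_t\|)\big)\eta+L_v\|z_{t+1}-z_t\|+l_{g,1}\|v_{t+1}-v_t\|+\beta_x\|n_t\| .$$

Lemma 4.7, Minkowski's inequality and $\beta_x\bar\sigma\le L_*\eta$ show that $\mathbb EY_t^2\le4L_*^2\eta^2\omega_t$.

Let $X_t'$ be the projection of $X_t$ onto the centered ball of radius $Y_t$, and let $X_t''=X_t-X_t'$. Then $\|X'_t\|\le Y_t$ and $\|X_t''\|\le L_{x,1}\eta_t\|h_t\|$. Write $e_t=e_t'+e_t''$, where $e_0'=e_0$, $e_0''=0$, and the two parts follow the recursion above with $X_t'$ and $X_t''$ in place of $X_t$.

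**Bounding $e_t'$.** The increments are conditionally centered, so

$$\mathbb E\|e_{t+1}'\|^2\le(1-\beta_x)\mathbb E\|e_t'\|^2+4L_*^2\eta^2\omega_t .$$

Also $\mathbb E\|e_0'\|^2\le\bar\sigma^2\le L_*^2\eta^2\omega_0$. By Lemma A.1, for $t\ge T_0$,

$$\mathbb E\|e_t'\|^2\le8L_*^2\eta^2/\beta_x=8(L_*^2\eta^2+L_*\bar\sigma\eta)\le(\epsilon/16)^2 .$$

**Bounding $e_t''$.** We have $e_t''=0$ for $t\le T_0$, and

$$\mathbb E\|e_{t+1}''\|\le(1-\beta_x)\mathbb E\|e_t''\|+2L_{x,1}\eta_t\,\mathbb E\|h_t\| .$$

By the definitions of $\eta$ and $L_*$, we have $2L_{x,1}\eta/\beta_x=2L_{x,1}(\eta+\bar\sigma/L_*)\le1/8$. Summing the geometric series gives

$$\sum_{t\in\mathcal T}\mathbb E\|e_t''\|\le\frac18\sum_{t\in\mathcal T}\mathbb E\|h_t\| .$$

**Final bound.** For $t\ge T_0$, Lemma 4.7 gives $\mathbb E\|h_t-\nabla\Phi(x_t)\|\le\epsilon/16$. Hence

$$\mathbb E\|m_t^x-\nabla\Phi(x_t)\|\le\epsilon/8+\mathbb E\|e_t''\| .$$

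Taking $t=T_0$ proves the first claim, since $x_{T_0}=x_0$. Averaging over $\mathcal T$ and using $\mathbb E\|h_t\|\le\mathbb E\|\nabla\Phi(x_t)\|+\epsilon/16$ proves the second. ∎

## E Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* For any vectors $u$ and $m$, we have $\langle u,m/\|m\|\rangle\ge\|u\|-2\|m-u\|$. This includes $m=0$ under our convention. Integrating Lemma B.1(iv) along the step gives, for $t\in\mathcal T$,

$$\Phi(x_{t+1})\le\Phi(x_t)-\eta\|\nabla\Phi(x_t)\|+2\eta\|m_t^x-\nabla\Phi(x_t)\|+\frac{\eta^2}2\big(L_*+L_{x,1}\|\nabla\Phi(x_t)\|\big).$$

Let $\mathcal G=\frac1T\sum_{t\in\mathcal T}\mathbb E\|\nabla\Phi(x_t)\|$. It is finite because $\|x_t-x_0\|\le\eta T$. Sum over $\mathcal T$, divide by $\eta T$, and apply Lemma 4.8:

$$\mathcal G\le\frac\Delta{\eta T}+\frac{17\epsilon}{64}+\frac{\mathcal G}4+\frac{\eta L_*}2+\frac{\eta L_{x,1}}2\mathcal G\le\frac{34}{64}\epsilon+\frac{17}{64}\mathcal G .$$

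Thus $\mathcal G\le\epsilon$.

For the orders in $\kappa$, note that $1/\eta=O(\sqrt{\hat\kappa}\,\kappa^6\epsilon^{-2})$. Hence $T=O(\sqrt{\hat\kappa}\,\kappa^6\epsilon^{-3})$ and $1/\beta_{\min}=O(\kappa^6\epsilon^{-2})$. It follows that $T_0=O(\kappa^6\epsilon^{-2}\log(2\kappa/\epsilon))$. Since $\log(2\kappa/\epsilon)=O(\sqrt\kappa/\epsilon)$, the warm start does not change the order of the total. ∎

*Proof of Corollary 4.2.* Run Algorithm 1 independently $K=\lceil\log_2(2/\delta)\rceil$ times, with outputs $\hat x^1,\dots,\hat x^K$. By Markov's inequality, some output has gradient norm at most $2\epsilon$, except with probability at most $\delta/2$.

For each $k$, run $J=\lceil8\ln(2K/\delta)\rceil$ independent warm starts from $(\hat x^k,y_0)$. In these runs replace $B_0$ by $B_0+l_{g,1}\eta T$, which bounds $\|\nabla_yg(\hat x^k,y_0)\|$. By the first claim of Lemma 4.8, each final value $\|m^x\|$ is within $\epsilon/2$ of $\|\nabla\Phi(\hat x^k)\|$ with conditional probability at least $3/4$. By Hoeffding's inequality, their median has this accuracy except with probability at most $e^{-J/8}\le\delta/(2K)$.

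Return the candidate with the smallest median. With probability at least $1-\delta$, its gradient norm is at most $3\epsilon$. The cost is that of $K$ full runs and $KJ$ warm starts. ∎

## F Proof of Theorem 4.3

Apart from the problem constants, the notation in this appendix is independent of the earlier sections. Cases (i) and (ii) refer to the two parts of the theorem.

### F.1 Building blocks

Fix two $C^\infty$ functions on $\mathbb R$.

- The step $\psi$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, and has $\psi'>0$ in between. Put $\psi_*=\min\{\psi'(r):\frac1{10}\le\psi(r)\le\frac9{10}\}>0$.
- The Huber-type function $h$ is even and equals $r^2/2$ on $[-2,2]$. It has $0\le h''\le1$, with $h''=0$ outside $[-3,3]$. In particular $|h'|\le3$.

Below, $C$ denotes constants that depend only on $\psi$ and $h$. Call a map *tame* if it and its first three derivatives are bounded in norm by such a constant, whatever the dimension. Products and inner products of a bounded number of tame maps are tame. Tameness is also preserved by precomposition with a linear map of norm at most one.

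The function $h'$ is tame. By direct differentiation, so are the maps

$$q(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad\chi(w)=\big(1-\psi(\|w\|^2/4)\big)w$$

on $\mathbb R^d$. Note that $\|q\|\le1$, and that $\chi(w)=w$ for $\|w\|\le1$.

For $t\in\mathbb R^N$ and $1\le i\le N$, define

$$S_i(t)=\psi(t_i)+\sum_{k<i}(1-\psi(t_k)),\qquad\gamma_i(t)=1-\psi(2S_i(t)),\qquad\mathcal S_i=\{t:S_i(t)\le\tfrac14\}.$$

**Lemma F.1** (Gates). *The closed sets $\mathcal S_i$ are pairwise disjoint, and $\gamma_i$ vanishes outside $\mathcal S_i$. If $t_i\le\frac14$ and $t_k\ge\frac12$ for all $k<i$, then $\gamma_i(t)=1$. If $A_1,\dots,A_N$ are tame with a common constant, then $\sum_i\gamma_iA_i$ is tame.*

*Proof.* For $i<k$ we have $S_i+S_k\ge\psi(t_i)+1-\psi(t_i)=1$, which gives disjointness. The statements about the values of $\gamma_i$ follow from the definitions.

A nonnegative function $\varphi$ on $\mathbb R$ satisfies $(\varphi')^2\le2\|\varphi''\|_\infty\varphi$. Applying this to each summand of $S_i$ gives $\|\nabla S_i\|^2\le CS_i$, which is at most $C$ on $\mathcal S_i$. The second and third derivatives of $S_i$ are diagonal tensors with bounded entries, so their operator norms are bounded. By the chain rule, $\gamma_i$ is tame. Finally, every point has a neighborhood on which at most one gate is nonzero. ∎

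### F.2 The instance

Let $\iota\in(0,1)$ be a sufficiently small constant depending only on $\psi$ and $h$. The following scales do not depend on $\epsilon$:

$$a=\frac{\sigma_{g,1}}\ell,\qquad\Lambda=\begin{cases}a\sqrt{\ell/\mu}&\text{in case (i)},\\ a&\text{in case (ii)},\end{cases}\qquad R=\min\Big\{\iota\Lambda,\frac\mu{l_{g,2}}\Big\},\qquad\varsigma=\frac{\iota\,l_{g,2}R}\mu .$$

Thus $\Lambda\ge a$, $\varsigma\le\iota$, and $\ell/a=\ell^2/\sigma_{g,1}\le l_{g,2}$. Next set

$$\lambda=\frac{80\epsilon}\kappa,\qquad\varrho=\frac{2\lambda\mu}{\iota\,l_{f,0}l_{g,2}},\qquad\bar\tau=\frac{3\mu\varrho}{\iota\,\sigma_{g,1}},\qquad N=\Big\lfloor\frac\Delta{9\lambda\Lambda}\Big\rfloor,\qquad M=\Big\lfloor\frac1{64\bar\tau^2}\Big\rfloor,$$

$$d=\Big\lceil\max\big\{\kappa,\ 64\ln\big(16N^2(NM+1)\big)\big\}\Big\rceil .$$

Put $\mu'=2\mu+\iota\ell/d$ in case (i) and $\mu'=2\mu$ in case (ii). Let $\tau=\mu'\varrho/(\iota\sigma_{g,1})$. Since $d\ge\kappa$, we have $\mu'\le3\mu$ and $\tau\le\bar\tau$.

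As $\epsilon\to0$, the numbers $\lambda,\varrho,\bar\tau$ are $O(\epsilon)$ and $d=O(\log(1/\epsilon))$. So for small $\epsilon$,

$$N,M\ge1,\qquad\varrho\le\iota\min\{a,R\},\qquad\tau\sqrt d\le\frac1\kappa,\qquad\frac{\kappa^2\lambda\Lambda}{R^2}\le\iota L_{x,0},\qquad l_{g,1}\varrho\le B_0.\tag{11}$$

With all constants except $\mu$ fixed, $\epsilon\le c'\kappa^{-7/2}$ suffices for (11). The fourth condition is the binding one.

**Keys and samples.** The keys are unit vectors $\theta_1,\dots,\theta_N\in\{\pm d^{-1/2}\}^d$. A sample is $\zeta=(j,b_1,\dots,b_N)$, where $j$ is uniform on $\{1,\dots,d\}$. Given $j$, the $b_i\in\{\pm1\}$ are independent, with

$$\mathbb E[b_i\mid j]=\tau d\,\theta_{ij}\in\{\pm\tau\sqrt d\}.$$

**Variables.** Let $d_x=N(d+1)$ and $y=(u,w,s)\in\mathbb R^{d_x}\times\mathbb R^d\times\mathbb R$. We write any $u\in\mathbb R^{d_x}$ in rescaled coordinates as

$$u=(Rz_1,\dots,Rz_N,\Lambda t),\qquad z_i\in\mathbb R^d,\quad t\in\mathbb R^N,$$

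and put $c_i=c_i(u)=\langle\theta_i,q(z_i)\rangle$. The starting point is $(x_0,y_0)=(0,0)$.

**Upper level.** Set $F=f$, where

$$f(x,y)=U(\kappa x/8)-l_{f,0}\,s,\qquad U(u)=\lambda\sum_{i=1}^N\Big[\frac R2\|z_i\|^2+\Lambda\Big(\frac{t_i^2}2-\psi(c_i)\big(4+h'(t_i)\big)\Big)\Big].$$

**Lower level.** Using the coordinates $(z,t)$ of the block $u$ of $y$, define

$$B=\sum_ib_i\gamma_i(t),\qquad A=\sum_i\gamma_i(t)\,\langle q(z_i),\chi(w/R)\rangle .$$

Set

$$G(x,y;\zeta)=\mu\|y\|^2-\frac{l_{g,1}}4\langle x,u\rangle+G_1+G_2+G_3,$$

where

$$G_1=\begin{cases}\iota\ell a^2\big[h(w_j/a-B)-B^2/2\big]&\text{in case (i)},\\-\iota\ell a^2\,h'(w_j/a)\,B&\text{in case (ii)},\end{cases}$$

$$G_2=\frac{\mu'\varrho^2}2\sum_i\gamma_i(t)^2,\qquad G_3=\mu R^2\big[\varsigma^2A^2-2\varsigma\,h'(s/R)\,A\big].$$

Only $G_1$ is random. The keys do not appear in the formula for $G$. They enter $g=\mathbb EG$ through the law of the signs.

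### F.3 Properties of the instance

**Lemma F.2** (Regularity). *The instance satisfies Assumptions 3.1–3.4 and (2), and $f$ is $L_{x,0}$-smooth. In case (i), every $G(x,\cdot\,;\zeta)$ is $\mu$-strongly convex.*

*Proof.* The gradient $\nabla_yf$ is constant, with norm $l_{f,0}$. The Hessian of $U$ is block diagonal over $i$, with blocks of norm at most $C\lambda\Lambda/R^2$. By (11), $f$ is $L_{x,0}$-smooth for small $\iota$.

By Lemma F.1, $B$ is a tame function of $t$. Since $\Lambda\ge a$, we have $\|\nabla_y^kG_1\|\le C\iota\ell a^{2-k}$ for $k=1,2,3$. This gives

$$\|\nabla G_1\|\le C\iota\sigma_{g,1},\qquad\|\nabla^2G_1\|\le C\iota\ell,\qquad\|\nabla^3G_1\|\le C\iota\,l_{g,2}.$$

Similarly, $\|\nabla^kG_2\|\le C\mu\varrho^2/\Lambda^k\le C\iota\mu a^{2-k}$. Since $R\le\Lambda$, the term $G_3$ is $\mu R^2\varsigma$ times a tame function of $y/R$. Therefore

$$\|\nabla^2(G_2+G_3)\|\le C\iota\mu,\qquad\|\nabla^3(G_2+G_3)\|\le C\iota\,l_{g,2}.$$

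Take $\iota$ small. Then $\nabla^2G$ is $l_{g,2}$-Lipschitz. Since $\kappa\ge8$, we also have $\|\nabla^2G\|\le2\mu+l_{g,1}/4+C\iota\,l_{g,1}\le l_{g,1}$. The Hessian noise is always at most $\sigma_{g,2}$, and the gradient noise is always at most $\sigma_{g,1}/2$. The latter bound implies (2), because $2e^{-1/2}>1$.

It remains to check strong convexity. In case (i), put $\varphi=w_j/a-B$. Then

$$\nabla^2G_1=\iota\ell a^2\big[h''(\varphi)\nabla\varphi\nabla\varphi^\top-h'(\varphi)\nabla^2B-\tfrac12\nabla^2(B^2)\big]\succeq-\frac{C\iota\ell a^2}{\Lambda^2}I=-C\iota\mu I .$$

Thus $\nabla^2_{yy}G\succeq(2-C\iota)\mu I\succeq\mu I$.

In case (ii), $G_1$ is linear in the signs. Hence $\mathbb EG_1$ is $\tau\sqrt d$ times the average over $j$ of $G_1$ evaluated at $b_i=\operatorname{sign}\theta_{ij}$. By (11), $\|\nabla^2\mathbb EG_1\|\le C\iota\ell/\kappa\le C\iota\mu$. So $\nabla^2_{yy}g\succeq\mu I$. ∎

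**Lemma F.3** (The hyperobjective). *We have $\Phi(x)=H(\kappa x/8)$, where*

$$H(u)=U(u)-2\lambda R\sum_i\gamma_i(t)^2c_i .$$

*Moreover, $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla_yg(0,0)\|\le B_0$.*

*Proof.* Put $W(u)=\varrho\sum_i\gamma_i(t)\theta_i$. The gates have disjoint supports, so $|B|\le1$, $\|W\|\le\varrho$ and $G_2=\frac{\mu'}2\|W\|^2$.

Consider the open region $\{\|w\|<a,\ |s|<R\}$. There $h$ and $h'$ are evaluated only on $[-2,2]$. So $G_1=\frac12\iota\ell w_j^2-\iota\sigma_{g,1}w_jB$ in case (i), and $G_1=-\iota\sigma_{g,1}w_jB$ in case (ii). We have $\mathbb Ew_j^2=\|w\|^2/d$, $\mathbb E[w_jb_i]=\tau\langle w,\theta_i\rangle$ and $\iota\sigma_{g,1}\tau=\mu'\varrho$. Completing squares on this region gives

$$g(x,y)=\mu\Big\|u-\frac{\kappa x}8\Big\|^2+\frac{\mu'}2\|w-W(u)\|^2+\mu\big(s-\varsigma RA(u,w)\big)^2-\mu\Big\|\frac{\kappa x}8\Big\|^2 .$$

All three squares involving $y$ vanish at

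$$u=\frac{\kappa x}8,\qquad w=W(u),\qquad s=\varsigma\varrho\sum_i\gamma_i(t)^2c_i .$$

Here we used $\chi(W/R)=W/R$, which holds because $\varrho\le R$. By (11), this point lies in the region. It is a local minimizer of the strongly convex function $g(x,\cdot)$, so it equals $y^*(x)$. The formula for $\Phi$ follows from $l_{f,0}\varsigma\varrho=2\lambda R$.

Next, $H(0)=0$ and $H\ge-7N\lambda\Lambda-2\lambda R\ge-9N\lambda\Lambda\ge-\Delta$. Finally, $y^*(0)=(0,\varrho\theta_1,0)$, so $\|\nabla_yg(0,0)\|\le l_{g,1}\varrho\le B_0$. ∎

**Lemma F.4** (Stationarity requires every key). *If $\|\nabla\Phi(x)\|\le\epsilon$, then $c_i(\kappa x/8)>\frac14$ for every $i$.*

*Proof.* At $u=\kappa x/8$ we have $\|\nabla H(u)\|\le\lambda/10$. Put

$$k_i=2\gamma_i(t)^2+\frac\Lambda R\,\psi'(c_i)\big(4+h'(t_i)\big),$$

and note that both terms are nonnegative. The block of $\nabla H$ belonging to $z_i$ is $\lambda r_i$, where $r_i=z_i-k_i\nabla_{z_i}c_i$. Hence $\|r_i\|\le\frac1{10}$.

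**Step 1: if $k_i\ge2$, then $c_i\ge\frac12$.** Drop the index and put $n=\sqrt{1+\|z\|^2}$. From $\nabla c=(\theta-c\,q(z))/n$ we get

$$\langle r,z\rangle=\|z\|^2-\frac{kc}{n^2},\qquad\langle r,\theta\rangle=nc-\frac{k(1-c^2)}n .$$

Suppose $c\le0$. The first identity gives $\|z\|\le0.1$, and so $|c|\le0.1$. The second then gives $\langle r,\theta\rangle\le-2(0.99)/1.01$, contradicting $\|r\|\le0.1$.

Suppose $0<c<\frac12$. The second identity gives $3k/(4n)\le n/2+0.1\le0.6n$, so $k\le0.8n^2$. The first then gives $\|z\|^2\le0.1\|z\|+0.4$. Thus $\|z\|<1$ and $k<1.6$, again a contradiction.

**Step 2: $|t_i-\psi(c_i)|\le\frac3{20}$ for every $i$.** The coordinate of $\nabla H/\lambda$ belonging to $t_i$ is

$$t_i-\psi(c_i)h''(t_i)-\frac{2R}\Lambda\,\partial_{t_i}\sum_k\gamma_k(t)^2c_k .$$

By Lemma F.1, the last term has size at most $C\iota\le\frac1{20}$. Thus $|t_i-\psi(c_i)h''(t_i)|\le\frac3{20}$. This forces $|t_i|\le2$, where $h''=1$.

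**Step 3: conclusion.** Suppose $\psi(c_i)\in[\frac1{10},\frac9{10}]$. Then $k_i\ge\psi_*/\iota\ge2$ for small $\iota$, and Step 1 gives $\psi(c_i)=1$, a contradiction. By Step 2, each index therefore satisfies one of

$$\psi(c_i)<\tfrac1{10}\ \text{ and }\ t_i<\tfrac14,\qquad\text{or}\qquad\psi(c_i)>\tfrac9{10}\ \text{ and }\ t_i>\tfrac34 .$$

Suppose the first alternative occurs, and let $i$ be the smallest such index. Then $\gamma_i(t)=1$ by Lemma F.1, so $k_i\ge2$. Step 1 gives $\psi(c_i)=1$, a contradiction. Hence the second alternative holds for every $i$, and it implies $c_i>\frac14$. ∎

### F.4 Finding every key is expensive

**Lemma F.5.** *Draw the keys independently and uniformly. For any algorithm making at most $NM$ queries, the probability that its output satisfies $c_i(\kappa\hat x/8)\ge\frac14$ for all $i$ is at most $\frac14$.*

*Proof.* Write $\zeta_n=(j_n,b_{n,1},\dots,b_{n,N})$. Call the $x$-parts of the queries, followed by the output, the *points* of the run. There are at most $NM+1$ points.

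A point $x$ *hits* key $i$ if $c_i(\kappa x/8)\ge\frac14$. A query $(x,y,n)$ *reads* key $i$ if the $t$-part of $y$ lies in $\mathcal S_i$. We use three facts.

- Each query reads at most one key.
- If a query does not read key $i$, then $\gamma_i$ vanishes near it. Its answer then does not involve $b_{n,i}$.
- For given samples, $\theta_i$ enters the answers only through the term $\psi(c_i)$ in $f$. This term vanishes near every point that does not hit key $i$.

Let $\mathcal E_i$ be the event that some point hits key $i$ when at most $M$ earlier queries have read that key. Some key is read at most $M$ times in the whole run. So if the output hits every key, then some $\mathcal E_i$ occurs. It suffices to prove $\Pr(\mathcal E_i)\le1/(4N)$.

Fix $i$. Condition on the seed, on all the $j_n$, and on all other keys and their signs. The key $\theta_i$ is still uniform. Given $\theta_i$, the signs $b_{n,i}$ are independent with means $\tau d\,\theta_{ij_n}$.

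Define a modified run as follows. Replace $\psi(c_i)$ by $0$ in $f$. If the algorithm makes an $(M+1)$-st query that reads key $i$, record its point and stop without answering. On $\mathcal E_i$, the true and modified runs produce the same points up to and including the first hit of key $i$. Hence $\mathcal E_i\subseteq\mathcal E_i'$, where $\mathcal E_i'$ is the event that some point of the modified run hits key $i$. The points of the modified run are functions of at most $M$ adaptively revealed signs $b_{n,i}$, and have no other dependence on $\theta_i$.

Let $P_0$ be the law under which $\theta_i$ is uniform and the signs $b_{n,i}$ are independent, fair and independent of $\theta_i$. Under $P_0$, the points are independent of $\theta_i$. Since $\|q\|\le1$, Hoeffding's inequality and a union bound give

$$P_0(\mathcal E_i')\le(NM+1)e^{-d/32}.$$

With respect to $P_0$, the true joint law of $\theta_i$ and the revealed signs has density

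$$Z=\prod_{n\text{ revealed}}\big(1+\tau d\,\theta_{ij_n}b_{n,i}\big),$$

where each revealed index appears once. Under $P_0$, given $\theta_i$ and the signs revealed earlier, each new factor has second moment $1+\tau^2d$. Thus

$$\mathbb E_0Z^2\le(1+\tau^2d)^M\le e^{d/64}.$$

By the Cauchy–Schwarz inequality and the choice of $d$,

$$\Pr(\mathcal E_i)\le\mathbb E_0[Z\mathbf 1_{\mathcal E_i'}]\le\sqrt{(NM+1)e^{-d/64}}\le\frac1{4N}.$$

Averaging over the conditioning completes the proof. ∎

*Proof of Theorem 4.3.* By Lemmas F.2 and F.3, every choice of keys gives an admissible instance. By Lemmas F.4 and F.5, an algorithm making at most $NM$ queries returns an $\epsilon$-stationary point with probability at most $1/4$ when the keys are random. The same bound therefore holds for some fixed choice of keys.

Since $N,M\ge1$, there is a universal $c>0$ such that

$$NM\ge\frac14\cdot\frac\Delta{9\lambda\Lambda}\cdot\frac1{64\bar\tau^2}=c\,\frac{\Delta\,\kappa^3\,l_{f,0}^2\,l_{g,2}^2\,\sigma_{g,1}^2}{\Lambda\,\mu^4\,\epsilon^3}=Q_0\cdot\frac{\sigma_{g,1}}{\mu\Lambda}.$$

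The last factor equals $\sqrt{\ell/\mu}$ in case (i) and $\ell/\mu$ in case (ii). ∎
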